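\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf On the Cost of Personalization in Meta-Reinforcement Learning
with Moreau Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Meta-Reinforcement Learning with Moreau envelopes, a parameter $\lambda$
limits how far each task's policy moves from the meta-policy. The existing
convergence theorem needs $\lambda$ to exceed a smoothness constant $\hat L$,
and it uses $O(\eps^{-4})$ tasks to reach gradient norm $\eps$. Under the same
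assumption on the policies, we give a first-order algorithm that converges for
every $\lambda>0$, and we determine how its cost depends on both $\lambda$ and
$\eps$. It uses $\tO(\min\{\lambda,1\}^{3/2}\eps^{-3})$ tasks. For
$\lambda\ge\hat L$ it uses $\tO(\eps^{-3}+\lambda^{-2}\eps^{-4})$ trajectories.
For $\lambda<\hat L$, where the task problems may be nonconcave, it uses
$\tO(\lambda^{3/2}\eps^{-6})$ trajectories and certifies approximate
stationarity for each individual task, including unseen ones. For methods that
handle one task at a time, we prove dimension-free lower bounds that match up to
logarithms. They cover the task count for all $\lambda\gtrsim\eps^2$, and the
number of policy evaluations for all such $\lambda$ outside one fixed interval.
\end{abstract}

\section{Introduction}\label{sec:intro}

Policy gradient methods solve a Reinforcement Learning (RL) problem by
stochastic ascent on the expected reward of a parametric policy \cite{sutton}.
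In Meta-Reinforcement Learning (MRL), the agent faces a distribution of such
problems and looks for a meta-policy that does well after it has been adapted to
the task at hand \cite{finn,fallah}.

Differentiating through the adaptation usually requires Hessians. Toghani,
Perez-Salazar, and Uribe \cite{memrl} avoid them by replacing each task's value
with its Moreau envelope. Their algorithm, MEMRL, solves a regularized problem
to precision $\nu$ for each sampled task and moves the meta-parameter toward the
average solution. Their main theorem bounds the average squared gradient norm
after $T$ rounds by
\begin{equation}\label{eq:old}
O(T^{-1/2})+\frac{\lambda^2\nu^2}{(\lambda-\hat L)^2},
\qquad\text{provided that }\lambda>\hat L .
\end{equation}
Gradient norm $\eps$ therefore takes $O(\eps^{-4})$ rounds and tasks. The
trajectories spent on the task problems are not counted.

The condition $\lambda>\hat L$ leaves little room for adaptation. Under it,
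personalization changes the probability of any trajectory by a factor of at most
$e$ (Section~\ref{sec:conv}). Without it, a task problem can have many local
maxima. A solver restarted in each round may then choose a different one each
time, and the average update need not ascend any objective.

This work treats the whole range of $\lambda$. Our contributions are as follows.
\begin{itemize}
\item We prove a bound $O(1/T)+20\nu^2$ for every $\lambda>0$, with
$\tO(1/\nu)$ tasks per round on average and no factor $(\lambda-\hat L)^{-1}$.
For $\lambda\ge\hat L$ it controls the same gradient norm as \eqref{eq:old}. For
smaller $\lambda$ it controls the first-order conditions of the meta-parameter
and of each task.
\item We count all tasks and trajectories (Table~\ref{tab}). The trajectory cost
first increases and then decreases with $\lambda$. From
$\lambda\approx\eps^{-1/2}$ on, it has the same order as variance-reduced policy
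gradient on a single task.
\item We prove matching lower bounds in $\lambda$ and $\eps$ for randomized
methods that, like MEMRL, can process their tasks one after another. The hard
instances are Markov Decision Processes (MDPs) that satisfy the assumption of
\cite{memrl}.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Result & Range & Tasks & Trajectories\\
\midrule
MEMRL \cite{memrl} & $\lambda>\hat L$ & $\eps^{-4}$ & not bounded\\
Multilevel gradient methods \cite{asi,hu} & strongly concave tasks &
$\eps^{-4}$ & $\eps^{-4}$\\
Theorem~\ref{thm:upper} & $\lambda\ge\hat L$ & $\eps^{-3}$ &
$\eps^{-3}+\lambda^{-2}\eps^{-4}$\\
Theorem~\ref{thm:upper} & $\lambda<\hat L$ & $\lambda^{3/2}\eps^{-3}$ &
$\lambda^{3/2}\eps^{-6}$\\
\midrule
Theorem~\ref{thm:lower} (lower bound) & $\lambda>\lambda_0$ & $\eps^{-3}$ &
$\eps^{-3}+\lambda^{-2}\eps^{-4}$\\
Theorem~\ref{thm:lower} (lower bound) & $\lambda\le\lambda_0$ &
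$\lambda^{3/2}\eps^{-3}$ & $\lambda^{3/2}\eps^{-6}$\\
\bottomrule
\end{tabular}
\caption{Cost of accuracy $\eps\lesssim\min\{\sqrt\lambda,1\}$, omitting
constants and logarithms. The second row is the rate of those methods in their
own settings. The lower bounds count policy evaluations, of which our algorithm
makes at most two per trajectory. The threshold $\lambda_0$ is an absolute
constant.}\label{tab}
\end{table}

Section~\ref{sec:setup} describes the problem, earlier work, and the algorithm.
Section~\ref{sec:conv} proves convergence, Section~\ref{sec:lower} proves the
lower bounds, and Section~\ref{sec:concl} concludes.

\section{Problem Setup \& Algorithm}\label{sec:setup}

We first recall the formulation of \cite{memrl} and define stationarity for
general $\lambda$. We then review related results and describe the method.

\subsection{Policy Gradient Meta-Reinforcement Learning}

Tasks $i$ are drawn from a distribution $p$ on a possibly infinite set. Each is
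an MDP with horizon $H$, discount $\gamma\in(0,1)$, rewards $r_i\in[0,R]$, and
policy $\pi_i(a|s;\theta)$ with $\theta\in\R^d$. All objects are measurable in
$i$. Let $q_i(\cdot;\theta)$ be the law of a trajectory
$\tau=(s^0,a^0,\dots,s^H)$. The value of the task is
\[
J_i(\theta)=\E_{\tau\sim q_i(\cdot;\theta)}\sum_{h<H}\gamma^h r_i(s^h,a^h)
\in[0,\Delta],\qquad \Delta:=\frac{R}{1-\gamma}.
\]
Its gradient is the mean, under $q_i(\cdot;\theta)$, of
\[
g_i(\tau;\theta)=\sum_{h<H}\nabla\log\pi_i(a^h|s^h;\theta)
\sum_{l=h}^{H-1}\gamma^l r_i(s^l,a^l).
\]
The goal is to maximize
\begin{equation}\label{eq:V}
V(w)=\E_{i\sim p}V_i(w),\qquad V_i(w)=\max_\theta F_i(\theta;w),\qquad
F_i(\theta;w)=J_i(\theta)-\frac\lambda2\norm{\theta-w}^2 .
\end{equation}
Gradients of $F_i$ are taken in $\theta$. For small $\lambda$, the function $V$
need not be differentiable, and a local solver need not find the inner maximum.
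We therefore use the first-order conditions of \eqref{eq:V} in all its
variables. An \emph{adaptation rule} assigns a random parameter $\theta_i$ to
each task $i$.

\begin{definition}\label{def}
A point $w$ is $\eps$-stationary if some adaptation rule satisfies
\[
\Pr\big(\norm{\nabla F_i(\theta_i;w)}>\eps\big)\le\eps/\hat G
\ \text{ for every task } i,
\qquad \norm{\E\nabla J_i(\theta_i)}\le\eps .
\]
The mean is over $i\sim p$ and $\theta_i$, and $\hat G$ is the gradient bound in
\eqref{eq:const}. Let $\cG(w)$ be the infimum of such $\eps$.
\end{definition}

The first condition is the inner accuracy requirement of MEMRL, stated for the
true gradient. For $\lambda\ge\hat L$, Lemma~\ref{lem:V} shows that $\cG$ equals
$\norm{\nabla V}$ up to a factor of four. For any $\lambda$, a local maximizer
$w$ of $V$ has $\cG(w)=0$. To see this, let $\theta_i$ maximize $F_i(\cdot;w)$.
Then $\E F_i(\theta_i;\cdot)$ lies below $V$ and touches it at $w$, so
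$0=\lambda\E(\theta_i-w)=\E\nabla J_i(\theta_i)$.

\medskip
\noindent\textbf{Related Works:} Objective \eqref{eq:V} was studied in supervised
meta-learning \cite{zhou,mish} and federated learning \cite{dinh} before
\cite{memrl}. For nonconvex losses these analyses take $\lambda$ above the
smoothness constant. With finitely many tasks one can instead store and update a
parameter for each task \cite{hanzely}, which is impossible for a general $p$.
We know of no published complexity bound for \eqref{eq:V} with a general task
distribution and nonconcave task problems.

For strongly concave task problems, the closest results use multilevel debiasing
\cite{blanchet}. Asi et al.\ \cite{asi} obtain nearly unbiased Moreau envelope
gradients at logarithmic cost, and Hu et al.\ \cite{hu} reach $\tO(\eps^{-4})$
samples for contextual bilevel problems. Combinations with variance reduction
are studied in \cite{hu2} under further regularity conditions. Our estimator for
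$\lambda\ge\hat L$ adapts that of \cite{asi}.

Several other tools are borrowed. Recursive gradient estimates come from
\cite{sarah,spider}, and their arrangement on a binary tree from
\cite{afkt,arora}. The two-point estimator \eqref{eq:two} is the defensive
importance sampler of Paczolay et al.\ \cite{pac}, who obtain $O(\eps^{-3})$
trajectories for one task. Recomputing the iterates of a first-order method only
for the scenario at hand is known in convex multistage optimization
\cite{zhang,cetin}. Our lower bounds build on the chains and hidden directions
of \cite{carmon,arjevani}. The single-task lower bounds in \cite{pac} use an
oracle that hides states and actions and lets rewards depend on the parameter,
whereas ours use ordinary MDPs.

\subsection{Meta-Reinforcement Learning with Arbitrary Regularization}

Algorithm~\ref{alg} estimates changes of the meta-gradient over dyadic time
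intervals. Let $T=2^n\ge2$. For $1\le t<T$, let $a(t)$ be the largest power of
two dividing $t$, and put $t^-=t-a(t)$. Set $a(0)=T$ and $0^-=-1$. A sampled
task returns a vector $X_i(s,t)$ that estimates the change between rounds $s$
and $t$. All parameter values are given in Section~\ref{sec:conv}.

\begin{algorithm}[h]
\caption{Moreau envelope MRL with dyadic updates}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} $\lambda$, precision $\nu$, stepsize $\alpha$, batch size
$B$, number of rounds $T$
\STATE \textbf{initialize:} $w^0\in\R^d$, $\hat u^{-1}=0$
\FOR{$t=0,\dots,T-1$}
\STATE draw $Ba(t)$ independent tasks one after another, and compute
$X_i(t^-,t)$ for each
\STATE $\hat u^t\leftarrow\hat u^{t^-}+{}$the average of these vectors
\STATE $w^{t+1}\leftarrow w^t+\alpha\hat u^t$
\ENDFOR
\STATE \textbf{output:} $w^t$ and its history, for $t$ uniform on
$\{0,\dots,T-1\}$
\end{algorithmic}
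\end{algorithm}

Both constructions of $X_i$ use the following estimator. Draw $\tau$ from
$q_i(\cdot;\theta)$ or $q_i(\cdot;\theta')$ with equal probability, and set
\begin{equation}\label{eq:two}
\Gamma_i(\theta,\theta')=(1+\omega)g_i(\tau;\theta)-(1-\omega)g_i(\tau;\theta'),
\qquad
\omega=\tanh\Big(\frac12\sum_{h<H}
\log\frac{\pi_i(a^h|s^h;\theta)}{\pi_i(a^h|s^h;\theta')}\Big).
\end{equation}

\noindent\textbf{Replay, for $\lambda<\hat L$.} A new task follows the whole
history of the meta-parameter. Start at $\theta=w^0$ and keep an estimate $v$ of
$\nabla J_i(\theta)$. For $k=0,\dots,t$, repeatedly perform the first applicable
action below.
\begin{enumerate}
\item \emph{Restart.} If $\lambda\norm{\theta-w^k}>2\sigma$, set
$\theta\leftarrow w^k$.
\item \emph{Step.} If $\norm{v-\lambda(\theta-w^k)}>3\nu/4$ and fewer than $N$
steps have been made for this $k$, move $\theta$ a distance $\beta$ in the
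direction $v-\lambda(\theta-w^k)$.
\item \emph{Stop.} Record $\theta_i^k=\theta$ and
$u_i^k=\lambda(\theta_i^k-w^k)$, and pass to the next $k$.
\end{enumerate}
A \emph{refresh} sets $v$ to the average of $QD$ fresh policy gradients at
$\theta$. It occurs at the start, after each restart, and after the $Q$th step
since the last refresh. After any other step, from $\theta'$ to $\theta$, add to
$v$ the average of $D$ independent copies of $\Gamma_i(\theta,\theta')$. Return
$X_i(s,t)=u_i^t-u_i^s$, with $u_i^{-1}=0$. The map $i\mapsto\theta_i^t$ is also
the adaptation rule for unseen tasks.

The point $\theta_i^k$ may jump when a local maximum disappears, so the
Lipschitz bounds behind the usual variance reduction fail. However, each move
raises $F_i$ in proportion to its length. This bounds the mean total distance
travelled, which suffices for the dyadic estimator. Restarts keep $u_i^k$ of
order $\sqrt\lambda$, and this gives the factor $\lambda^{3/2}$ in the cost.

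\medskip
\noindent\textbf{Multilevel correction, for $\lambda\ge\hat L$.} Here we estimate
$\nabla V_i-\nabla J_i$, which is of order $1/\lambda$. Given $w$, define
$y_1=0$ and
\begin{equation}\label{eq:sa}
\vartheta_k=w+\frac{y_k}{\lambda},\qquad
y_{k+1}=\frac{k-1}{k+1}\,y_k+\frac{2}{k+1}\,g_i(\tau_k;\vartheta_k),\qquad
\tau_k\sim q_i(\cdot;\vartheta_k).
\end{equation}
With probability $2^{-l}$, for $l=1,\dots,S$, run \eqref{eq:sa} up to index
$2^l$ and put $Y=2^l\Gamma_i(\vartheta_{2^l},\vartheta_{2^{l-1}})$. With the
remaining probability put $Y=0$. Let $\bar Y_i(w)$ be the average of $A$
independent copies of $Y$. Return
\[
X_i(s,t)=\Gamma_i(w^t,w^s)+\bar Y_i(w^t)-\bar Y_i(w^s)\quad(s\ge0),\qquad
X_i(-1,0)=g_i(\tau;w^0)+\bar Y_i(w^0),
\]
where $\tau\sim q_i(\cdot;w^0)$.

\section{Convergence Result}\label{sec:conv}

We state the assumption, which is that of \cite{memrl}, and prove three lemmas.
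The main theorem and its proof follow.

\begin{assumption}[Log-Probability Properties]\label{ass}
Each $\log\pi_i(a|s;\cdot)$ is twice differentiable, with
$\norm{\nabla\log\pi_i(a|s;\theta)}\le G$ and
$\norm{\nabla^2\log\pi_i(a|s;\theta)}\le L$ for all $i,s,a,\theta$.
\end{assumption}

We use the constants
\begin{equation}\label{eq:const}
\hat G=\frac{GR}{(1-\gamma)^2},\qquad
\hat L=\frac{(HG^2+L)R}{(1-\gamma)^2},\qquad
(\Lambda,\sigma)=
\begin{cases}(\lambda,\sqrt{\lambda\Delta}),&\lambda<\hat L,\\
(\hat L,\hat G),&\lambda\ge\hat L.\end{cases}
\end{equation}
For $0<\nu\le\min\{\sigma,\hat G\}$, the parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\alpha=\frac1{2\Lambda},\qquad B=\Big\lceil\frac{24n\sigma}\nu\Big\rceil,\qquad
S=\Big\lceil2\log_2\frac{2\hat G}\nu\Big\rceil,\qquad
A=\Big\lceil\frac{24S\hat G\hat L^2}{\lambda^2\nu}\Big\rceil,\qquad
\beta=\frac\nu{4\hat L},\\
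N=\Big\lceil\frac{48\hat L\Delta}{\nu^2}\Big\rceil+1,\qquad
\delta=\frac{\nu}{2N(\hat G+\sigma)},\qquad
Q=\Big\lceil\frac{\hat G}\nu\Big\rceil,\qquad
D=\Big\lceil\frac{144\hat G}\nu\log\frac{8NT}\delta\Big\rceil .
\end{gathered}
\end{equation}

\begin{lemma}[Properties of $J_i$]\label{lem:J}
Under Assumption~\ref{ass}, $\norm{g_i}\le\hat G$, the gradient $\nabla J_i$ is
$\hat L/2$-Lipschitz, and
\[
\E\Gamma_i(\theta,\theta')=\nabla J_i(\theta)-\nabla J_i(\theta'),\qquad
\norm{\Gamma_i(\theta,\theta')}\le\min\{2\hat G,\hat L\norm{\theta-\theta'}\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:J}]
We have $\sum_h\sum_{l\ge h}\gamma^l\le(1-\gamma)^{-2}$. Hence
$\norm{g_i}\le\hat G$, and $g_i(\tau;\cdot)$ is Lipschitz with constant
$LR/(1-\gamma)^2$. If $q,q'$ are the densities of $\tau$ under $\theta,\theta'$,
then $1+\omega=2q/(q+q')$ and $1-\omega=2q'/(q+q')$. This gives the mean of
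$\Gamma_i$ and the bound $2\hat G$. The other bound follows from
$|\omega|\le HG\norm{\theta-\theta'}/2$ and
\[
\Gamma_i=g_i(\tau;\theta)-g_i(\tau;\theta')
+\omega\big(g_i(\tau;\theta)+g_i(\tau;\theta')\big).
\]
These arguments use only $|r_i|\le R$. Replacing $r_i$ by $r_i-R/2$ halves the
bounds and leaves $\nabla J_i$ unchanged, so $\nabla J_i$ is
$\hat L/2$-Lipschitz.
\end{proof}

\begin{lemma}[Properties of $V_i$]\label{lem:V}
Let Assumption~\ref{ass} hold and $\lambda\ge\hat L$. Then $\nabla V_i(w)$ is
the fixed point of the $\frac12$-contraction $y\mapsto\nabla J_i(w+y/\lambda)$.
It is bounded by $\hat G$ and is $\hat L$-Lipschitz in $w$. Moreover,
$\cG(w)\le\norm{\nabla V(w)}\le4\cG(w)$.
\end{lemma}

In this regime the inner maximizer is within $\hat G/\lambda\le1/(HG)$ of $w$.
Adaptation thus changes $\log q_i(\tau;\cdot)$ by at most one, as claimed in
Section~\ref{sec:intro}.

\begin{proof}[Proof of Lemma~\ref{lem:V}]
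By Lemma~\ref{lem:J}, the map is a $\frac12$-contraction and $F_i(\cdot;w)$ is
$\lambda/2$-strongly concave. Its maximizer $\hat\theta_i$ is unique, and the
envelope theorem gives
$\nabla V_i(w)=\lambda(\hat\theta_i-w)=\nabla J_i(\hat\theta_i)$. The fixed
points $y,y'$ at $w,w'$ satisfy
$\norm{y-y'}\le\frac{\hat L}2\norm{w-w'}+\frac12\norm{y-y'}$, which is the
Lipschitz bound. The rule $\hat\theta_i$ shows $\cG\le\norm{\nabla V}$. For any
$\theta$,
\[
\norm{\nabla J_i(\theta)-\nabla V_i(w)}
\le\min\{2\hat G,\tfrac{\hat L}2\norm{\theta-\hat\theta_i}\}
\le\min\{2\hat G,\norm{\nabla F_i(\theta;w)}\}.
\]
So an $\eps$-stationary point has
$\norm{\nabla V}\le\eps+\eps+2\hat G\cdot\eps/\hat G=4\eps$.
\end{proof}

The next lemma puts the two task routines in a common form.

\begin{lemma}[Properties of $X_i$]\label{lem:X}
Let Assumption~\ref{ass} hold. Fix any sequence $w^0,\dots,w^T$ and put
$\hat u^t=(w^{t+1}-w^t)/\alpha$. There are vectors $\bar u^t$ and numbers
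$\ell^t\ge0$, depending only on $w^0,\dots,w^t$, with $\bar u^{-1}=0$, such that
$\E X_i(s,t)=\bar u^t-\bar u^s$ and
\begin{gather}
\cG(w^t)\le\norm{\bar u^t}+2\nu,\label{eq:P1}\\
\E\norm{X_i(-1,0)}^2\le12\sigma^2,\qquad
\E\norm{X_i(s,t)}^2\le12\sigma\sum_{k=s+1}^t
\big(\Lambda\ell^k+\norm{\hat u^{k-1}}+\nu\big)\quad(0\le s<t),\label{eq:P2}\\
\frac\nu4\sum_{t<T}\ell^t+\alpha\sum_{t<T}\Big[\langle\bar u^t,\hat u^t\rangle
-\tfrac14\norm{\hat u^t}^2-\nu\norm{\hat u^t}\Big]\le\Delta+\alpha T\nu^2 .
\label{eq:P3}
\end{gather}
Expectations are over a fresh task and the randomness of its routine. For
$\lambda\ge\hat L$, \eqref{eq:P1} also holds with $\norm{\nabla V(w^t)}$ on the
left.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:X}]
\emph{Case $\lambda<\hat L$.} Run one replay through $w^0,\dots,w^{T-1}$. Let
$\ell_i^k$ be the distance travelled at index $k$, restarts included. Put
$\ell^k=\E\ell_i^k$ and $\bar u^k=\E u_i^k$. These do not depend on later
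meta-parameters.

We use the inequality of Pinelis \cite[Thm.~3.5]{pinelis}. If a martingale $M$
in a Hilbert space starts at zero and its increments are bounded in norm by
constants $c_j$, then
$\Pr(\sup_j\norm{M_j}\ge x)\le2\exp(-x^2/(2\sum_jc_j^2))$.

Fix $i$. From one refresh until the next, $v-\nabla J_i(\theta)$ is obtained from
such a martingale, with one increment per trajectory. There are $QD$ increments
bounded by $2\hat G/(QD)$, followed by at most $QD$ bounded by $2\hat L\beta/D$.
Since $\hat G/\nu\le Q\le2\hat G/\nu$, we get
$\sum c_j^2\le9\hat G\nu/(2D)$. The error therefore exceeds $\nu/4$ with
conditional probability at most $2e^{-\nu D/(144\hat G)}\le\delta/(4NT)$. There
are at most $NT$ steps and $(N+1)T$ restarts, hence at most $4NT$ refreshes. So
the event $\mathcal E$ that $\norm{v-\nabla J_i(\theta)}\le\nu/4$ throughout has
probability at least $1-\delta$.

Now follow the changes in $F_i$.
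\begin{itemize}
\item A restart of length $x>2\sigma/\lambda$ gains at least
$\lambda x^2/2-\Delta\ge\lambda x^2/4\ge\nu x/4$.
\item On $\mathcal E$, a step starts with directional derivative at least
$\nu/2$. As $F_i$ is $2\hat L$-smooth, it gains at least
$\beta\nu/2-\hat L\beta^2=\beta\nu/4$.
\item Along any step, $\norm{\nabla F_i}\le\hat G+2\sigma+\nu/4$. So even off
$\mathcal E$, it gains at least $\beta\nu/4-3\beta(\hat G+\sigma)$.
\item Replacing $w^t$ by $w^{t+1}$ gains exactly
$\alpha[\langle u_i^t,\hat u^t\rangle-\frac14\norm{\hat u^t}^2]$.
\end{itemize}
The gains add up to $F_i(\theta_i^{T-1};w^T)-J_i(w^0)\le\Delta$. Taking
expectations proves \eqref{eq:P3}, because
$3\beta(\hat G+\sigma)NT\delta=3T\nu^2/(8\hat L)\le\alpha T\nu^2$.

Before the first step at any index, $F_i\ge-2\sigma^2/\lambda=-2\Delta$. On
$\mathcal E$, that index thus has at most $12\Delta/(\beta\nu)<N$ steps. The cap
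is not reached, and the stopping test gives
$\norm{\nabla F_i(\theta_i^t;w^t)}\le\nu$. Since always
$\norm{u_i^t}\le2\sigma$,
\[
\norm{\E\nabla J_i(\theta_i^t)-\bar u^t}\le\nu+\delta(\hat G+2\sigma)\le2\nu .
\]
Together with $\delta\le\nu/\hat G$, this proves \eqref{eq:P1} with the rule
$\theta_i^t$. Finally, \eqref{eq:P2} follows from $\norm{u_i^0}\le2\sigma$ and
\[
\norm{u_i^t-u_i^s}^2\le4\sigma\norm{u_i^t-u_i^s}
\le4\sigma\sum_{k=s+1}^t\big(\lambda\ell_i^k+\tfrac12\norm{\hat u^{k-1}}\big).
\]

\emph{Case $\lambda\ge\hat L$.} Fix $i$ and $w$, and let
$e_k=\E\norm{y_k-\nabla V_i(w)}^2$. By the contraction in Lemma~\ref{lem:V},
\[
e_{k+1}\le\frac{k^2}{(k+1)^2}e_k+\frac{4\hat G^2}{(k+1)^2},\qquad
e_1\le\hat G^2 .
\]
Thus $e_k\le4\hat G^2/k$ and
$\E\norm{y_{2^l}-y_{2^{l-1}}}^2\le24\hat G^22^{-l}$. Lemma~\ref{lem:J} and
telescoping give
\[
\E\norm Y^2\le24S\hat G^2\hat L^2/\lambda^2,\qquad
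\E Y=\E\nabla J_i(\vartheta_{2^S})-\nabla J_i(w).
\]
Put $c_i=\nabla V_i-\nabla J_i$. Then
$\norm{\E Y-c_i(w)}\le\frac12\sqrt{e_{2^S}}\le\nu$. By the choice of $A$,
\begin{equation}\label{eq:mse}
\E\norm{\bar Y_i(w)-c_i(w)}^2\le\hat G\nu+\nu^2\le2\hat G\nu .
\end{equation}
Set $\ell^t=0$ and $\bar u^t=\E[\nabla J_i(w^t)+\bar Y_i(w^t)]$. Then
$\norm{\bar u^t-\nabla V(w^t)}\le\nu$, which gives both forms of \eqref{eq:P1}.
It also gives \eqref{eq:P3}, since $0\le V\le\Delta$ and $\hat L$-smoothness
implies
\[
V(w^{t+1})-V(w^t)\ge
\alpha\big[\langle\nabla V(w^t),\hat u^t\rangle-\tfrac14\norm{\hat u^t}^2\big].
\]
The function $c_i$ is bounded by $\hat G/2$ and is $3\hat L/2$-Lipschitz. Hence
\[
\norm{\Gamma_i(w^t,w^s)+c_i(w^t)-c_i(w^s)}^2
\le3\hat G\cdot\tfrac52\hat L\norm{w^t-w^s}
\le4\hat G\sum_{k=s+1}^t\norm{\hat u^{k-1}}.
\]
The vector $X_i(s,t)$ differs from the one on the left by two errors of the form
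\eqref{eq:mse}. The inequality
$\norm{x+y+z}^2\le3(\norm x^2+\norm y^2+\norm z^2)$ gives the second bound in
\eqref{eq:P2}. Similarly,
$\E\norm{X_i(-1,0)}^2\le2(3\hat G/2)^2+4\hat G\nu\le12\hat G^2$.
\end{proof}

We can now state the main result. The notation $\tO$ hides absolute constants
and logarithmic factors that are bounded uniformly in $\lambda$ and $d$.

\begin{theorem}[Convergence for Every $\lambda$]\label{thm:upper}
Let Assumption~\ref{ass} hold and $\lambda>0$. With the parameters
\eqref{eq:par}, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\,\cG(w^t)^2
\le\frac{8\Lambda\Delta+\sigma\nu}{T}+20\nu^2 .
\end{equation}
For $\lambda\ge\hat L$, this also holds with $\norm{\nabla V(w^t)}$ in place of
$\cG(w^t)$. For $\lambda<\hat L$, it is attained with replay as the adaptation
rule.

Let $0<\eps\le\min\{\sigma,\hat G\}$ and $\nu=\eps/7$, and let $T\ge2$ be the
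least power of two with $T\ge2(8\Lambda\Delta+\sigma\nu)/\eps^2$. Then the right
side of \eqref{eq:main} is at most $\eps^2$. With $M=\hat L\Delta+\hat G^2$, the
costs are
\[
\begin{array}{lll}
&\text{tasks}&\text{expected trajectories}\\[3pt]
\lambda<\hat L:&\tO\big((\lambda\Delta)^{3/2}\eps^{-3}\big)\quad&
\tO\big((\lambda\Delta)^{3/2}\hat GM\eps^{-6}\big),\\[3pt]
\lambda\ge\hat L:&\tO\big(\hat GM\eps^{-3}\big)&
\tO\big(\hat GM\eps^{-3}+(\hat L/\lambda)^2\hat G^2M\eps^{-4}\big).
\end{array}
\]
\end{theorem}

Compared with \eqref{eq:old}, the number of rounds falls from $\eps^{-4}$ to
$\eps^{-2}$, and the number of tasks from $\eps^{-4}$ to $\tO(\eps^{-3})$. For
$\lambda<\hat L$, neither number depends on $G$, $L$, or $H$. No Hessians are
used, but the history $w^0,\dots,w^t$ must be stored.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\xi^t$ be the batch average of round $t$ minus $\bar u^t-\bar u^{t^-}$. The
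tasks of that round are independent of the past, so by Lemma~\ref{lem:X} the
$\xi^t$ are martingale differences. The error $\hat u^t-\bar u^t$ is the sum of
$\xi^s$ over $s\in\{t,t^-,(t^-)^-,\dots,0\}$. A given $s$ occurs in this list
exactly when $s\le t<s+a(s)$. Therefore
\[
\sum_{t<T}\E\norm{\hat u^t-\bar u^t}^2=\sum_{s<T}a(s)\,\E\norm{\xi^s}^2
\le\frac1B\sum_{s<T}\E\norm{X_i(s^-,s)}^2 .
\]
Intervals $(s^-,s]$ of equal length are disjoint, so each $k\ge1$ lies in at
most $n$ of them. By \eqref{eq:P2} and the choice of $B$,
\begin{equation}\label{eq:err}
\sum_{t<T}\E\norm{\hat u^t-\bar u^t}^2
\le\frac{\sigma\nu}2+\frac\nu2\,\E\sum_{t<T}
\big(\Lambda\ell^t+\norm{\hat u^t}+\nu\big).
\end{equation}

Inequality \eqref{eq:P3} holds for every sequence, and so for the random one
produced by the algorithm. Multiply it by $2/\alpha=4\Lambda$ and use
$2\langle x,y\rangle=\norm x^2+\norm y^2-\norm{x-y}^2$ to get
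\[
\sum_{t<T}\Big[\nu\Lambda\ell^t+\norm{\bar u^t}^2
+\tfrac12\norm{\hat u^t}^2-2\nu\norm{\hat u^t}\Big]
\le4\Lambda\Delta+2T\nu^2+\sum_{t<T}\norm{\hat u^t-\bar u^t}^2 .
\]
All these variables are bounded. Take expectations, insert \eqref{eq:err}, and
use $\frac52\nu x-\frac12x^2\le\frac{25}8\nu^2$. This gives
\begin{equation}\label{eq:key}
\E\sum_{t<T}\Big[\frac{\nu\Lambda}2\ell^t+\norm{\bar u^t}^2\Big]
\le4\Lambda\Delta+\frac{\sigma\nu}2+6T\nu^2 .
\end{equation}
By \eqref{eq:P1}, $\cG(w^t)^2\le2\norm{\bar u^t}^2+8\nu^2$, and \eqref{eq:main}
follows. The same applies to $\norm{\nabla V(w^t)}$ when $\lambda\ge\hat L$.

The algorithm draws $B\sum_ta(t)=BT(1+n/2)$ tasks. We have
$T=O(\sigma^2/\eps^2)$ for $\lambda<\hat L$ and $T=O(M/\eps^2)$ otherwise, which
gives the task counts. For $\lambda\ge\hat L$, one copy of $Y$ costs $S$
trajectories in expectation. A task then costs at most
$1+2AS=\tO(1+\hat G\hat L^2/(\lambda^2\nu))$.

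For $\lambda<\hat L$, \eqref{eq:key} gives $\E\sum_t\ell^t=O(\Delta/\nu)$. This
bounds the expected length of each replay. Steps have length $\beta$ and
restarts have length above $2\sigma/\lambda$. In expectation, a replay therefore
makes $O(\hat L\Delta/\nu^2)$ steps and $O(\sigma/\nu)$ restarts. The start and
each restart cost $QD$ trajectories. Each step costs at most $2D$, including its
share of the periodic refreshes. Since $\hat G\sigma\le M$, the total per task
is $\tO(\hat GM/\nu^3)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $H=G=L=R=1$ and $\gamma=1/2$, so $\hat G=4$ and $\hat L=8$.
Auxiliary notation is local to the section.

A \emph{sequential learner} is a randomized algorithm that knows the rewards and
state distributions and accesses the policies through \emph{calls}. A call is
either a draw of a new task from $p$, which ends access to the previous task, or
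a query $(s,\theta)$, which returns $\pi_i(\cdot|s;\theta)$ and its gradient for
the current task. One query suffices to simulate a trajectory and its policy
gradient. We require a bound $n_{\max}$ on the number of calls and a bound
$\rho$ on the norms of queries and of the output. These may be arbitrarily large
functions of $(\lambda,\eps)$, but may not depend on the instance or its
dimension. Algorithm~\ref{alg}, started at zero, is such a learner, with at most
two queries per trajectory.

\begin{theorem}[Lower Bounds]\label{thm:lower}
There are absolute constants $c,\lambda_0>0$ such that the following holds for
$\lambda>0$ and $0<\eps\le c\min\{\sqrt\lambda,1\}$. For every sequential
learner and each applicable item below, there is an instance satisfying
Assumption~\ref{ass} on which, with probability at least $3/4$, either the
output has $\cG(w)\ge\eps$ or the learner uses at least
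\begin{enumerate}
\item[(i)] $c\min\{\lambda,1\}^{3/2}\eps^{-3}$ tasks;
\item[(ii)] $c\lambda^{3/2}\eps^{-6}$ calls, if $\lambda\le\lambda_0$;
\item[(iii)] $c(\eps^{-3}+\lambda^{-2}\eps^{-4})$ calls, if $\lambda>\lambda_0$.
\end{enumerate}
\end{theorem}

By Markov's inequality, a learner that guarantees $\E\,\cG(w)^2\le\eps^2/4$ pays
at least half of these amounts in expectation. Theorem~\ref{thm:upper} thus has
the optimal powers of $\lambda$ and $\eps$ in this model, except possibly for
the number of calls when $\lambda_0<\lambda<\hat L$.

In the hard instances, the meta-parameter must advance along a chain of hidden
directions, and each task can reveal only a few of them. For (ii) and (iii), a
task reveals nothing about that chain until a private problem has been solved.

Call a family of $C^2$ functions \emph{tame} if their values, gradient norms,
and Hessian operator norms are bounded by an absolute constant. Fix smooth
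nondecreasing functions $\Psi,\phi:\R\to[0,1]$ as follows. The function $\Psi$
is $0$ on $(-\infty,1/16]$ and $1$ on $[1/8,\infty)$. The function $\phi$ is
affine with slope $b=1/10$ on $[-6,1]$, and $\phi'=0$ outside $(-7,2)$. Put
$\chi(t)=1-\Psi(t/2)$, which is $1$ for $t\le1/8$ and $0$ for $t\ge1/4$.

Let $K\ge8$ and $m=K^2$. Take the function equal to $0$ for $t\le0$, to
$\sin^2(\pi t)$ on $[0,1/2]$, and to $1$ for $t\ge1/2$. Let $\psi$ be its
convolution with a smooth probability density supported in $[1/K,2/K]$. Then
$\psi$ is nondecreasing, $|\psi''|\le2\pi^2$, $\psi=0$ for $t\le1/K$, and
$\psi=1$ for $t\ge1$. Since $\psi(t)\ge(t-2/K)_+^2$ on $[0,1]$,
\begin{equation}\label{eq:psi}
t^2\le4\psi(t)+8/K^2\qquad(0\le t\le2).
\end{equation}
For $x\in\R^{K\times m}$, call row $k$ the $k$th \emph{level}. Define
\[
p_k=\frac1m\sum_j\psi(Kx_{k,j}),\qquad P_k=\sum_{l\ge k}p_l,\qquad
\Phi_k=\frac1m\sum_j\phi(Kx_{k,j}),
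\]
with the conventions $p_0=P_0=1$ and $P_{K+1}=0$. The chain and its sample
versions are
\begin{align*}
h(x)&=-\frac1K\sum_{k=1}^K\chi(P_k)\big(1-\Psi(P_{k-1})\Phi_k\big),\\
h_j(x)&=h(x)+\sum_{k=1}^K\chi(P_k)\Psi(P_{k-1})\Psi(4p_{k-1})
\Big[\phi(x_{k,j})-\frac1m\sum_{j'}\phi(x_{k,j'})\Big].
\end{align*}

\begin{lemma}[Properties of the Chain]\label{lem:chain}
The following statements hold.
\begin{enumerate}
\item[(a)] The functions $h$, $h_j$, and $\Psi(P_K)$ are tame, and
$\frac1m\sum_jh_j=h$.
\item[(b)] Let $Z$ consist of all coordinates of levels above $k$ and all but at
most $m/32$ coordinates of level $k$. On the slab $\norm{x_Z}_\infty<K^{-2}$ we
have $P_K\le1/32$. If $(k,j)\notin Z$, then $h_j$ does not depend on $x_Z$
there.
\item[(c)] If $P_K(x)\le1/8$ and $P_K(-x)\le1/8$, then
$\norm{\nabla h(x)+\nabla h(-x)}\ge b/(2K)$.
\item[(d)] Let $E$ have orthonormal columns, $x=E^\top z$, and
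$\omega,\kappa\ge0$. Suppose that $\kappa=0$ if $\norm z^2\le7$, and that
$\kappa\norm z\ge1/K$ if $\norm z\ge3$. If
$\norm{E\nabla(h+\omega\Psi(P_K))(x)-\kappa z}<b/(4K)$, then $\Psi(P_K(x))=1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
(a) The functions $p_k$ and $\Phi_k$ are tame. The function $P_k$ is nonnegative
and has a bounded diagonal Hessian, so $\norm{\nabla P_k}^2=O(P_k)$. Hence
$\chi(P_k)$, $\Psi(P_k)$, and $h$ are tame. On the support of the $k$th extra
term of $h_j$, we have $p_{k-1}\ge1/64$ and $P_k\le1/4$. If a point lies in $r$
such supports, the smallest index $k$ has $(r-1)/64\le P_k\le1/4$. So $r\le17$,
and $h_j$ is tame. The brackets average to zero over $j$.

(b) On the slab no $p_l$ depends on $x_Z$, and $P_l\le1/32$ for $l\ge k$. Terms
of index above $k$ are constant, and terms of index below $k$ do not involve
$x_Z$. In $h$, a coordinate $(k,j')\in Z$ enters linearly with coefficient
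$b\Psi(P_{k-1})/m$. If this is nonzero, then $p_{k-1}\ge1/32$ and
$\Psi(4p_{k-1})=1$. The extra term of $h_j$ therefore cancels it exactly.

(c) Each term of $h$ is nondecreasing in every coordinate. Consequently,
\begin{equation}\label{eq:push}
\partial_{k,j}h(x)\ge b/m\qquad\text{if }P_k\le1/8\le P_{k-1}
\text{ and }Kx_{k,j}\in[-6,1].
\end{equation}
Let $k$ be the first level with both $P_k(x)\le1/8$ and $P_k(-x)\le1/8$. One of
$P_{k-1}(\pm x)$ exceeds $1/8$, and at least $3m/4$ indices $j$ have
$|Kx_{k,j}|<1$. Apply \eqref{eq:push} to these indices, at $x$ or at $-x$.

(d) Put $y=\nabla(h+\omega\Psi(P_K))(x)$, which has nonnegative entries. Let
\[
\mathcal A=\{(l,j):0<Kx_{l,j}<2,\ P_{l+1}\le1/4\}.
\]
The first level $l$ with $P_{l+1}\le1/4$ has $P_l\le5/4$. So \eqref{eq:psi}
gives $\norm{x_{\mathcal A}}^2\le5+8/K\le6$. If $Kx_{l,j}\ge2$, then
$y_{l,j}=0$. The same holds if $P_{l+1}>1/4$, because then $l<K$, and each term
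of $h$ involving level $l$ has index at most $l+1$ and vanishes near $x$. Hence
$|y_{l,j}-\kappa x_{l,j}|\ge\kappa|x_{l,j}|$ outside $\mathcal A$. Including the
component of $z$ orthogonal to the columns of $E$, we obtain
\[
\norm{Ey-\kappa z}^2\ge\kappa^2(\norm z^2-6).
\]
The hypotheses now force $\norm z<3$ and $\kappa<b/(4K)$.

Suppose $P_K\le1/8$, and let $k$ be the first level with $P_k\le1/8$. At most
$m/8$ indices have $Kx_{k,j}\ge1$. Since $\norm x<3$, at most $m/4$ have
$Kx_{k,j}<-6$. For the others, \eqref{eq:push} gives
$y_{k,j}-\kappa x_{k,j}\ge3b/(4m)$. Then
$\norm{Ey-\kappa z}\ge3b/(4\sqrt2K)$, a contradiction. Thus $P_K>1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: Form of the instances.} There are $I$ equally likely tasks, split
evenly into types $j(i)$. The state $s$ is uniform on a finite set, the actions
are $0$ and $1$, and the reward equals the action. We set
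\[
\pi_i(1|s;\theta)=\tfrac12+\lambda_0f_{i,s}(\theta),\qquad f_i=\E_sf_{i,s},
\]
with tame $f_{i,s}$. Choose the absolute constant $\lambda_0\le1$ so that
$\lambda_0f_{i,s}$ and its first two derivatives are bounded by $1/8$. Then
Assumption~\ref{ass} holds with $G=L=1$, and $J_i=\frac12+\lambda_0f_i$. From
now on, $\lambda$ and $\eps$ denote the original values divided by $\lambda_0$.
The threshold becomes $\lambda=1$, and the claimed bounds change only by
absolute factors.

The parameter is $\theta=(z^0,z^1,\dots,z^I)$. Block $0$ is shared, and block
$i$ is private to task $i$. Put $x^i=(E^i)^\top z^i$. The columns of the
matrices $E^i$ have disjoint supports of size $n$, on which their entries are
independent and uniform in $\{\pm n^{-1/2}\}$. Each $f_{i,s}$ will be a fixed
function of $x^0$, $x^i$, and $\norm{z^i}$.

Let $(\bar z^0,\dots,\bar z^I)$ be the output and $\bar x=(E^0)^\top\bar z^0$.
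Suppose that it is stationary to the required accuracy. At most
$\rho^2\lambda^2/\eps^2$ tasks have $\lambda\norm{\bar z^i}>\eps$. So for large
$I$, with probability at least $1-2\eps$ over the task and its adapted parameter
$\theta_i=(z^0,\dots,z^I)$,
\begin{equation}\label{eq:reg}
\norm{\nabla_{z^i}f_i-\lambda z^i}\le2\eps,\qquad
\norm{\nabla_{x^0}f_i-\lambda(x^0-\bar x)}\le\eps .
\end{equation}
Definition~\ref{def} also gives
\begin{equation}\label{eq:mean}
\norm{\E\nabla_{x^0}f_i(\theta_i)}\le\eps .
\end{equation}

\emph{Step 2: Hidden coordinates.} For each instance we maintain a set $Z$ of
hidden $x$-coordinates, initially all of them. Each query removes some, by a
rule that depends only on the tasks and states queried so far. We will check
that, after this removal, the queried function does not depend on $x_Z$ on a
slab $\norm{x_Z}_\infty<\delta$. The width $\delta>0$ is independent of $n$ and
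$I$.

Consider a simulated run in which queries are answered as if $x_Z=0$. These
answers use only columns outside $Z$. By induction, given the history, the
columns in $Z$ remain independent and uniform. Each query and the output
therefore satisfy $\E\norm{x_Z}^2\le\rho^2/n$. With probability at least
$1-(n_{\max}+1)\rho^2/(n\delta^2)$, all of them lie in their slabs, and then the
true and simulated runs agree. A task is drawn twice with probability at most
$n_{\max}^2/I$.

Take $n$ and $I$ large. By averaging, there are fixed matrices $E^i$ for which,
with probability at least $3/4$, no task repeats and the output lies in the
final slab. We work on this event. A block is \emph{solved} once it has no
hidden coordinates.

\emph{Step 3: Proof of (i) and (ii).} Let $\mu=\min\{\sqrt\lambda,1\}$. Block
$0$ carries a chain $h^0$ with $K_0=\lfloor\eta b\mu/(12\eps)\rfloor$ levels,
and there are $K_0^2$ types. Define
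\[
U_j(x)=1+\eta\big[h^0_j(\mu x)-h^0_j(-\mu x)\big],\qquad
W_j(x)=\min_y\Big\{U_j(y)+\frac\lambda2\norm{x-y}^2\Big\}.
\]
The absolute constant $\eta$ is so small that $0\le U_j\le2$,
$\norm{\nabla U_j}\le1$, and $\norm{\nabla^2U_j}\le\mu^2/2\le\lambda/2$. This
lower envelope undoes the upper envelope in \eqref{eq:V}, as in \cite{lasry}.
The minimizer $y$ is unique, and
\begin{equation}\label{eq:W}
\nabla W_j(x)=\nabla U_j(y)=\lambda(x-y),\qquad
\nabla^2W_j(x)=\big(\mathrm{Id}+\nabla^2U_j(y)/\lambda\big)^{-1}\nabla^2U_j(y).
\end{equation}
So $W_j$ is tame and nonnegative. If $U_j$ does not depend on $x_Z$ on an open
slab, neither does $W_j$. Indeed, the minimizer subject to $y_Z=x_Z$ is then a
critical point of a strongly convex function, and its value does not involve
$x_Z$.

For $\lambda>1$, set $f_{i,s}=W_{j(i)}(x^0)$ and regard all private blocks as
solved. For $\lambda\le1$, each private block carries a chain $h^1$ with
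$K_1=\lfloor b/(10\eps)\rfloor$ levels. There are $K_1^2$ states, and
\[
f_{i,s}=h^1_s(x^i)+C(\norm{z^i})+\Psi\big(P_{K_1}(x^i)\big)W_{j(i)}(x^0).
\]
Here $C(0)=0$ and
\[
C'(t)=t\big(\lambda-\kappa(t)\big),\qquad
\kappa(t)=\Psi\Big(\frac{t^2-6}{16}\Big)
\Big[\lambda+\frac{\chi(t/(8K_1))}{K_1t}\Big].
\]
For small $c$, we have $K_0,K_1\ge8$ and $\lambda\ge K_1^{-2}$. Thus
$\kappa(t)=0$ for $t^2\le7$, and $t\kappa(t)\ge1/K_1$ for $t\ge3$. The function
$C$ is quadratic near zero and has $C'(t)=-\chi(t/(8K_1))/K_1$ for $t\ge3$.
Hence $C(\norm{\cdot})$ and $f_{i,s}$ are tame.

To \emph{reveal $j$} in an unsolved block, remove coordinate $j$ of its first
level that still has hidden coordinates. If more than a fraction $1/32$ of that
level has now been removed, remove the whole level, and also coordinate $j$ of
the next level if there is one. A query at task $i$ and state $s$ reveals $s$ in
block $i$. If block $i$ is then solved, it also reveals $j(i)$ in block $0$.
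Lemma~\ref{lem:chain}(b) gives the property required in Step~2. In particular,
the factor in front of $W_{j(i)}$ vanishes on the slab while block $i$ is
unsolved.

One reveal removes at most two coordinates individually, and repeating the same
reveal has no effect. Solving a chain with $K$ levels needs more than $K^3/32$
individual removals. Solving block $0$ therefore takes at least $K_0^3/64$ tasks
with solved private blocks. For $\lambda\le1$, each of these costs at least
$K_1^3/64$ queries. These are the amounts in (i) and (ii).

It remains to rule out stationarity when block $0$ is unsolved. Under
\eqref{eq:reg}, Lemma~\ref{lem:chain}(d) with $\omega=W_{j(i)}(x^0)$ shows that
the factor in front of $W_{j(i)}$ is one, since $2\eps<b/(4K_1)$. For
$\lambda>1$ there is no such factor. By \eqref{eq:W}, the second inequality of
\eqref{eq:reg} becomes $\lambda\norm{\bar x-y}\le\eps$. Hence
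$\norm{\nabla_{x^0}f_i-\nabla U_{j(i)}(\bar x)}\le\eps/2$. When \eqref{eq:reg}
fails, this difference is at most $2$. Lemma~\ref{lem:chain}(b) and (c) now give
\[
\norm{\E\nabla_{x^0}f_i}\ge\frac{\eta\mu b}{2K_0}-\frac\eps2-4\eps>\eps,
\]
which contradicts \eqref{eq:mean}.

\emph{Step 4: Proof of (iii).} Let $\lambda>1$. In view of (i), it suffices to
prove a bound of order $\lambda^{-2}\eps^{-4}$. For a new small absolute
constant $\eta$, put
\[
\zeta=\frac{13\eps}{\eta b},\qquad K=\lfloor\zeta^{-2}\rfloor,\qquad
m=\lfloor b^2/(\lambda\zeta)^2\rfloor .
\]
For small $c$ we have $\zeta\le1$. If $m=0$, then
$\lambda^{-2}\eps^{-4}=O(\eps^{-2})$ and (i) suffices, so let $m\ge1$. For
$x\in\R^K$, with the convention $x_0=1$, define
\begin{align*}
\bar h(x)&=\sum_{k=1}^K\big[\Psi(x_{k-1})\phi(x_k)-\Psi(-x_{k-1})\phi(-x_k)\big],\\
e_k(x)&=\Psi(|x_{k-1}|)\,\chi\Big(\sum_{l\ge k}\Psi(2|x_l|)\Big)
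\big(\phi(x_k)-\phi(0)\big).
\end{align*}
The function $\bar h$ is a version of the chain in \cite{carmon}. Its value,
gradient, and Hessian have size $O(K)$, $O(\sqrt K)$, and $O(1)$. All its terms
are nondecreasing in each coordinate. So if $|x_K|<1/8$, the first $k$ with
$|x_k|<1/8$ has $\partial_k\bar h\ge b$.

The $e_k$ are tame, by the argument for Lemma~\ref{lem:chain}(a). Their supports
are disjoint, because $|x_{k-1}|\ge1/16$ implies $\Psi(2|x_{k-1}|)=1$. Hence
$e^j=\sum_{k\equiv j\ (\mathrm{mod}\ 2)}e_k$ is tame for $j\in\{0,1\}$. On the
slab where $|x_l|<1/32$ for all $l\ge k$, both $\bar h$ and $e_k$ depend on
$x_k,\dots,x_K$ only through the term $b\Psi(|x_{k-1}|)x_k$. The other $e_l$ do
not depend on these coordinates. Thus neither does
$h^\circ:=\bar h-e^0-e^1$, nor $e^j$ when $j\not\equiv k$.

There are two types and $m$ states, with $x^0\in\R^K$ and $x^i\in\R^m$. Set
\[
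f_{i,s}=\phi(x^i_s)+\eta\zeta^2\Big[h^\circ(x^0/\zeta)
+2\,\Xi(x^i/\zeta)\,e^{j(i)}(x^0/\zeta)\Big],\qquad
\Xi(x)=\Psi\Big(\frac1m\sum_{s=1}^m\Psi(\sqrt m\,x_s)\Big).
\]
Both $\Xi$ and $f_{i,s}$ are tame, and $\norm{\nabla_{x^0}f_i}\le1$ for small
$\eta$.

A query at $(i,s)$ removes coordinate $s$ of block $i$ from $Z$. Once more than
$m/16$ have been removed, the whole block is removed. Until then $\Xi=0$ on the
slab of width $\zeta/(32\sqrt m)$. If block $i$ is solved, the query also
removes the first hidden coordinate of block $0$, provided that its index has
the parity of $j(i)$. The property in Step~2 follows. A task removes at most one
coordinate of block $0$. Solving that block therefore takes at least
$Km/16=\Omega(\lambda^{-2}\eps^{-4})$ queries.

Suppose that block $0$ is unsolved and the output is stationary. Under
\eqref{eq:reg}, the vector with entries $\phi'(x^i_s)/m-\lambda x^i_s$ has norm
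at most $2\eps+O(\eta\zeta)<\zeta/2$, for small $\eta$. If $\Xi(x^i/\zeta)<1$,
then at least $7m/8$ indices have $x^i_s<\zeta/(8\sqrt m)$. Each such entry is
at least $7\lambda\zeta/(8\sqrt m)$. For $x^i_s\ge-1$ this follows from
$b/\sqrt m\ge\lambda\zeta$, and for $x^i_s<-1$ the entry is at least $\lambda$.
The norm would then exceed $\zeta/2$. Hence $\Xi(x^i/\zeta)=1$.

So under \eqref{eq:reg}, $\nabla_{x^0}f_i=\nabla U_j(x^0)$, where $j=j(i)$ and
now $U_j(x)=\eta\zeta^2(h^\circ+2e^j)(x/\zeta)$. The average of $U_0$ and $U_1$
is $\eta\zeta^2\bar h(x/\zeta)$. Let $\Theta$ be the norm of its gradient at
$\bar x$. Since coordinate $K$ is hidden, $\Theta\ge\eta\zeta b=13\eps$.
Tameness of $e^j$ gives
$\norm{\nabla U_j(\bar x)}\le\Theta+O(\eta\zeta)=O(\Theta)$.

Put $\Upsilon=\norm{\nabla U_j(x^0)-\nabla U_j(\bar x)}$. The function $U_j$ is
$O(\eta)$-smooth. By \eqref{eq:reg} and $\lambda>1$,
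\[
\Upsilon\le O(\eta)\norm{x^0-\bar x}
\le O(\eta)\big(\eps+\norm{\nabla U_j(\bar x)}+\Upsilon\big).
\]
The implied constants do not depend on $\eta$, so $\Upsilon\le\eps+\Theta/2$ for
small $\eta$. Accounting for the failure of \eqref{eq:reg} as in Step~3, we get
$\norm{\E\nabla_{x^0}f_i}\ge\Theta/2-5\eps>\eps$. This contradicts
\eqref{eq:mean}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We extended the convergence theory of Moreau envelope MRL to every
regularization parameter, reduced the number of tasks to $\tO(\eps^{-3})$, and
found how the cost depends on the amount of personalization. For
$\lambda<\hat L$, the guarantee concerns stationary points of the task problems,
which need not be global maximizers. The lower bounds concern dimension-free
methods that query the policy of one task at a time. They do not cover methods
that keep several tasks available or use the structure of a particular policy
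class. Those methods, and the exact trajectory exponent for
$\lambda_0<\lambda<\hat L$, are left for future work.

\end{document}
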